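\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\pf}[1]{\noindent\textbf{\textit{Proof of #1.}}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1.}}

\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{corollary}[proposition]{COROLLARY}
\newtheorem{remark}[proposition]{REMARK}
\newtheorem{theorem}[proposition]{THEOREM}
\newtheorem{definition}[proposition]{DEFINITION}
\numberwithin{equation}{section}

\title{Real well-posedness of the heat equation\\ with supercritical interior inverse square potential}
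\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $c<-(N-2)^2/4$, the heat equation with potential $c/|x|^2$ has no nontrivial non-negative solution and no self-adjoint semigroup, but it has complex-valued semigroups. We ask whether a boundary condition at the singularity can make it well-posed in the space of \emph{real} square integrable functions. On $(-1,1)$ this is possible for every such $c$. We find all the real transmission conditions that give an analytic semigroup, and we show that each of them is null controllable in any time from any set of positive measure. In dimension $N\geqslant2$, it is possible only for a nonempty discrete set of algebraic values of $c$, the largest of which is $-N^2/4-1/(N+1)$. For $N=2$ we determine this set completely: it is infinite and starts at $-4/3$. For $N\geqslant3$ we determine it in an initial range; for instance, when $N=3$, its only element in $[-49/4,-1/4)$ is $-5/2$.
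\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Statement of the problem and main results}

Let $\Omega\subset\R^N$ be a smooth bounded domain containing $0$, with $\Omega=(-1,1)$ if $N=1$. We study the equation
\begin{equation}\label{heat}
\left\{\begin{aligned}
\partial_tf-\Delta f+\frac{c}{|x|^2}f&=u\mathbf 1_\omega &&\text{in }(0,T)\times(\Omega\setminus\{0\}),\\
f&=0&&\text{on }(0,T)\times\partial\Omega,\\
f(0)&=f^0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
where $f^0\in L^2(\Omega)$, $\omega\subset\Omega$ is measurable and $u\in L^2((0,T)\times\Omega)$ is a control. The potential is always \emph{supercritical}, that is,
\[
c<-\frac{(N-2)^2}{4}.
\]

For $N=1$, Lissy and Lourme \cite[Appendix C]{LL} set this range aside as ill-posed, because no self-adjoint extension generates a semigroup. Their transmission conditions are both real and self-adjoint. At a singular endpoint, a single real boundary condition is automatically self-adjoint. At an interior singularity there are two conditions, and this implication fails. Since the unknown of a heat equation is a real quantity, it is natural to keep reality and drop self-adjointness. \emph{Is \eqref{heat} well-posed for some real condition at the origin?}

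To make the question precise, put $A=-\Delta+c|x|^{-2}$, acting on $\Omega\setminus\{0\}$, and
\[
D_{\max}=\bigl\{f\in L^2(\Omega;\C);\ f\in H^2(\Omega\setminus\overline{B_\varepsilon})\text{ for all small }\varepsilon>0,\ f_{|\partial\Omega}=0,\ Af\in L^2(\Omega)\bigr\}.
\]

\begin{definition}
An \emph{extension} is a closed restriction $\tilde A$ of $(A,D_{\max})$ whose domain contains all the elements of $D_{\max}$ that vanish near $0$. It is \emph{real} if its domain is stable under complex conjugation. We denote by $\E_N$ the set of supercritical $c$ for which there is a real extension $\tilde A$ such that $-\tilde A$ generates a $C^0$-semigroup on $L^2(\Omega)$.
\end{definition}

The semigroup preserves real functions exactly when the extension is real. We omit $\Omega$ from the notation, since our statements hold for every $\Omega$.

For $N\geqslant2$, let $L$ be the largest integer $\ell\geqslant0$ such that $(\ell+\frac{N-2}{2})^2<-c$. Put
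\[
\kappa_\ell=\sqrt{-c-\Bigl(\ell+\frac{N-2}{2}\Bigr)^2},\qquad 0\leqslant\ell\leqslant L,
\]
and let $d_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$. The answer is governed by the resonance condition
\begin{equation}\label{res}
\sum_{\ell=0}^Lm_\ell\kappa_\ell=0\quad\text{for some integers }m_\ell\text{ with }|m_\ell|\leqslant d_\ell\text{ and }m_\ell\equiv d_\ell\ (\mathrm{mod}\ 2).
\end{equation}
Since $d_0=1$, such a relation is never trivial. Here is our main result.

\begin{theorem}\label{main}
Let $N\geqslant2$, let $c$ be supercritical, and let $q$ be the number of odd terms among $d_0,\dots,d_L$.
\begin{enumerate}
\item[(i)] If $c\in\E_N$, then \eqref{res} holds, and $\dim_\Q\mathrm{Span}_\Q(\kappa_0,\dots,\kappa_L)\leqslant L+1-q/2$.
\item[(ii)] If \eqref{res} holds and $q\leqslant2$, then $c\in\E_N$, and the semigroup can be chosen analytic.
\end{enumerate}
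\end{theorem}

Real well-posedness is therefore lost at the Hardy constant, but it comes back at isolated values of $c$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For $N\geqslant2$, the set $\E_N$ consists of algebraic numbers and has no finite accumulation point. Its elements in $[-\frac{(N+2)^2}{4},-\frac{(N-2)^2}{4})$ are the numbers
\[
-\frac{N^2}{4}-\frac{N-1}{m^2-1},\qquad 2\leqslant m\leqslant N,\quad m\equiv N\ (\mathrm{mod}\ 2).
\]
In particular, $\max\E_N=-\frac{N^2}{4}-\frac1{N+1}$.
\item[(ii)] A number $c<0$ belongs to $\E_2$ if and only if
\begin{equation}\label{plane}
\sqrt{|c|}=2\sum_{1\leqslant\ell<\sqrt{|c|}}\varepsilon_\ell\sqrt{|c|-\ell^2}\quad\text{for some }\varepsilon_\ell\in\{-1,0,1\}.
\end{equation}
The set $\E_2$ is infinite. Its three largest elements are $-\frac43$, $-\frac{20+16\sqrt{10}}{15}$ and $-\frac{16}3$.
\item[(iii)] We have $\E_3\cap[-\frac{49}4,-\frac14)=\{-\frac52\}$.
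\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{main} decides whether $c\in\E_N$ when $q\leqslant 2$. It also does so when the $\kappa_\ell$ satisfy at most one rational relation up to a factor. For $N\geqslant3$ it does not determine the whole of $\E_N$; see Section \ref{s:open}.
\end{remark}

In dimension one, every $c$ is resonant, because the two sides of the singularity oscillate at the same frequency $\kappa=\sqrt{-c-1/4}$. Each $f\in D_{\max}$ has an expansion
\[
f(x)=|x|^{1/2}\bigl(a^\pm\cos(\kappa\ln|x|)+b^\pm\sin(\kappa\ln|x|)\bigr)+o(|x|^{3/2}),\qquad x\to0^\pm .
\]

\begin{theorem}\label{oneD}
Let $N=1$ and $c<-\frac14$.
\begin{enumerate}
\item[(i)] Let $\tilde A$ be a real extension. Then $-\tilde A$ generates an analytic semigroup if and only if $\tilde A$ is defined by a transmission condition
\begin{equation}\label{trans}
\begin{pmatrix}a^-\\b^-\end{pmatrix}=M\begin{pmatrix}a^+\\b^+\end{pmatrix},
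\end{equation}
where $M=(m_{ij})$ is a real matrix such that
\begin{equation}\label{cone}
|m_{21}-m_{12}|>\cosh\Bigl(\frac{\pi\kappa}{2}\Bigr)\sqrt{(m_{11}-m_{22})^2+(m_{12}+m_{21})^2}.
\end{equation}
In particular, $\E_1=(-\infty,-\frac14)$.
\item[(ii)] Fix such an extension and a measurable set $\omega\subset(-1,1)$ of positive measure. For every $T>0$ and every real $f^0\in L^2(-1,1)$, there is a real control $u$ such that the solution of \eqref{heat} satisfies $f(T)=0$. One can take $\norm{u}_{L^2}\leqslant Ce^{C/T}\norm{f^0}_{L^2}$, with $C$ depending only on $c$, $M$ and $\omega$.
\end{enumerate}
\end{theorem}

The supercritical range has been studied since Baras and Goldstein \cite{BG} showed that it admits no nontrivial non-negative solution. Galaktionov \cite{G} obtained nonexistence results of the same type without positivity assumptions. V\'azquez and Zuazua \cite{VZ} constructed oscillating solutions for a restricted class of initial data.

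The closest earlier work is that of Metafune and Sobajima \cite{MS}. They found all the extensions on the half-line that generate bounded analytic semigroups. By treating each spherical harmonic separately, they obtained analytic semigroups on $L^2(\R^N;\C)$ for every supercritical $c$. None of these semigroups is real. The spectral theory of the same half-line operators is developed in \cite{BDG,DR}, and the use of a complex condition at the singularity goes back at least to Nelson \cite{Ne}. Taking real parts of complex solutions gives real solutions, but it destroys the semigroup law. To our knowledge, the existence of real semigroups has not been considered.

As for control, null controllability with an interior singularity in dimension $N\geqslant3$ was proved up to the Hardy constant in \cite{VaZ,Erv}. In dimension one, for $-\frac14<c<\frac34$, Morancey \cite{Mo} introduced a self-adjoint transmission condition and proved approximate controllability. Null controllability for that condition is the main result of \cite{LL}. In that range, there are also well-posed extensions that decouple the two sides and cannot be controlled from one of them. Theorem \ref{oneD} shows that this does not happen for real analytic semigroups when $c<-\frac14$.

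The difficulty is that a real condition on a single oscillating mode always produces eigenvalues tending to $-\infty$. One has to couple several modes so that their oscillations cancel. We reduce this to a question on ordinary differential equations: can $n$ harmonic oscillators in $\R^n$, with prescribed frequencies, stay uniformly linearly independent for all time? A mean value gives a first obstruction, the spin group gives a second one, and a chain of rotations gives examples.

Subsections \ref{s:ext} and \ref{s:bessel} contain preliminaries. Section \ref{s:red} carries out the reduction. In Section \ref{s:osc}, we study the oscillators and prove Theorem \ref{main} and Corollary \ref{cor}. Theorem \ref{oneD} is proved in Section \ref{s:1d}, and Section \ref{s:open} lists what remains open.

\subsection{Description of the extensions}\label{s:ext}

For $N\geqslant2$, let $(Y_j)_{j\geqslant1}$ be a real orthonormal basis of spherical harmonics, ordered by their degrees $\ell_j$, and put $\nu_j^2=c+(\ell_j+\frac{N-2}2)^2$. For $N=1$, let $Y_1,Y_2$ be the indicator functions of the points $1$ and $-1$, and put $\nu_j^2=c+\frac14$. For $g$ defined on $(0,\infty)$, we write
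\[
(g\otimes Y_j)(x)=r^{-(N-1)/2}g(r)Y_j(x/r),\qquad r=|x|.
\]
This identifies $L^2(\R^N)$ with an orthogonal sum of copies of $L^2(0,\infty)$, and
\[
A(g\otimes Y_j)=(\mathcal L_jg)\otimes Y_j,\qquad\mathcal L_j=-\partial_{rr}+\frac{\nu_j^2-1/4}{r^2}.
\]
Define $n\leqslant n'$ and choose the square roots so that
\[
\nu_j=i\mu_j,\ \mu_j>0\quad(j\leqslant n),\qquad 0\leqslant\nu_j<1\quad(n<j\leqslant n'),\qquad\nu_j\geqslant1\quad(j>n').
\]
For $N\geqslant2$, the list $\mu_1,\dots,\mu_n$ consists of the $\kappa_\ell$, each repeated $d_\ell$ times. For $N=1$, we have $n=n'=2$ and $\mu_1=\mu_2=\kappa$. Put
\[
\F_j=\{g\otimes Y_j;\ \mathcal L_jg=0\},\qquad\F^{\rm osc}=\bigoplus_{j\leqslant n}\F_j,\qquad\F^{\rm sub}=\bigoplus_{n<j\leqslant n'}\F_j,\qquad\F=\F^{\rm osc}\oplus\F^{\rm sub}.
\]
The space $\F_j$ is spanned by $r^{1/2\pm\nu_j}\otimes Y_j$, with the usual logarithm if $\nu_j=0$. Fix a real radial function $\chi\in C_0^\infty(\Omega)$ equal to $1$ near $0$.

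We use the following facts on the half-line; see \cite[Section 4]{BDG} and \cite[Section 2.2]{DR}. For $j>n'$, the minimal and maximal domains of $\mathcal L_j$ coincide. For $j\leqslant n'$, the maximal domain is the direct sum of the minimal domain and of $\{\chi g;\ \mathcal L_jg=0\}$. For $j\leqslant n$, the elements of the minimal domain are $o(r^{3/2})$ at $0$.

Let $D_{\min}$ be the closure, for the graph norm, of the elements of $D_{\max}$ that vanish near $0$. Writing $f=\chi f+(1-\chi)f$ and expanding $\chi f$ in spherical harmonics, we get
\[
D_{\max}=D_{\min}\oplus\chi\F.
\]
As in \cite{Mo,LL}, the component $f_s\in\F$ of $f$ is called its \emph{singular part}. It depends only on the germ of $f$ at $0$. The extensions are thus the operators $A_W$ with domain
\[
D(A_W)=\{f\in D_{\max};\ f_s\in W\},
\]
where $W$ is a subspace of $\F$. The extension $A_W$ is real if and only if $W$ is real, meaning that $\overline W=W$. The same description holds with $\R^N$ in place of $\Omega$.

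The operator $(A,D_{\min})$ is symmetric, and by elliptic regularity its adjoint is $(A,D_{\max})$. Since it commutes with conjugation, both deficiency indices are equal to $n'$. If $-A_W$ generates a $C^0$-semigroup, then $A_W+\lambda$ is bijective for some nonreal $\lambda$, while $(A+\lambda)D_{\min}$ has codimension $n'$. Hence every generator satisfies
\begin{equation}\label{dim}
\dim W=n'.
\end{equation}

Finally, we introduce the dilations $(\delta_tf)(x)=e^{(N-2)t/2}f(e^tx)$. They satisfy
\[
A\delta_t=e^{2t}\delta_tA,\qquad(\delta_tf)_s=\delta_tf_s,\qquad\delta_t(r^{1/2\pm\nu_j}\otimes Y_j)=e^{\pm\nu_jt}\,r^{1/2\pm\nu_j}\otimes Y_j .
\]
On the finite-dimensional space $\F$, the group $\delta_t$ extends to all complex $t$.

\subsection{Generalities on Bessel functions}\label{s:bessel}

Put $\K_j(z)=\sqrt zK_{\nu_j}(z)$ and $\I_j(z)=\sqrt zI_{\nu_j}(z)$, where $K_\nu$ and $I_\nu$ are the modified Bessel functions. The following properties come from their expansions at $0$ and at infinity \cite[Sections 3.7, 3.71 and 7.23]{W}.

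Both functions solve $\mathcal L_jg+g=0$, and $\K_j\I_j'-\K_j'\I_j=1$. On $(0,\infty)$, the function $\K_j$ is real. In each sector $|\arg z|\leqslant\theta<\frac\pi2$, the functions $\K_j$ and $\K_j'$ decay exponentially at infinity, while $\I_j$ grows exponentially. For $j\leqslant n$, we have in the whole sector
\begin{equation}\label{bessel}
|\K_j(z)|\leqslant C_\theta e^{-\Re z},\qquad|\I_j(z)|\leqslant C_\theta e^{\Re z}.
\end{equation}

For $j\leqslant n'$, let $e_j$ and $\tilde e_j$ be the singular parts of $\K_j\otimes Y_j$ and $\I_j\otimes Y_j$. The vector $e_j$ is real and nonzero. For $j\leqslant n$ and $k=e^t$ with $|\Im t|<\frac\pi2$, the power series give
\begin{equation}\label{sing}
\bigl(k^{-1/2}\K_j(k\,\cdot)\otimes Y_j\bigr)_s=\delta_te_j,\qquad\bigl(k^{-1/2}\I_j(k\,\cdot)\otimes Y_j\bigr)_s=\delta_t\tilde e_j .
\end{equation}
Still for $j\leqslant n$, put $\tau_j(r)=\mu_j\ln(r/2)-\arg\Gamma(i\mu_j)$. Then $e_j=|\Gamma(i\mu_j)|\sqrt r\cos\tau_j\otimes Y_j$. With $e_j'=-|\Gamma(i\mu_j)|\sqrt r\sin\tau_j\otimes Y_j$, the pair $(e_j,e_j')$ is a real basis of $\F_j$, and
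\begin{equation}\label{rot}
\delta_te_j=\cos(\mu_jt)\,e_j+\sin(\mu_jt)\,e_j' .
\end{equation}

\section{Reduction to a determinant}\label{s:red}

\begin{definition}
An \emph{oscillating matrix} is an $n\times n$ matrix function $U(t)$ whose $j$-th column is $a_j\cos(\mu_jt)+b_j\sin(\mu_jt)$, with $a_j,b_j\in\R^n$.
\end{definition}

Call a linear map real if it commutes with conjugation. By \eqref{rot}, the oscillating matrices are exactly the matrices
\begin{equation}\label{U}
U(t)=(B\delta_te_1,\dots,B\delta_te_n),
\end{equation}
where $B:\F^{\rm osc}\to\C^n$ is a real linear map.

\subsection{A necessary condition}

\begin{proposition}\label{nec}
If $c\in\E_N$, there is an oscillating matrix $U$ such that $\inf_{t\in\R}|\det U(t)|>0$.
\end{proposition}

\pf{Proposition \ref{nec}} Let $W$ be real and such that $-A_W$ generates a $C^0$-semigroup. By the Hille--Yosida theorem, for all large real $k$,
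\begin{equation}\label{HY}
\norm f\leqslant Ck^{-2}\norm{(A+k^2)f},\qquad f\in D(A_W).
\end{equation}
Recall that $\dim W=n'$, and put $E=\mathrm{Span}(e_1,\dots,e_{n'})$.

\step1 Suppose that $t_p\to+\infty$ and that $\delta_{-t_p}W\to W_*$ in the Grassmannian of $\F$. We claim that $W_*\cap E=\{0\}$.

Let $g$ be a compactly supported element of the maximal domain on $\R^N$, with $g_s\in W_*$. Choose $w_p\in\delta_{-t_p}W$ such that $w_p\to g_s$, and put $g_p=g+\chi(w_p-g_s)$. Then $g_p\to g$ for the graph norm. For large $p$, the function $\delta_{t_p}g_p$ is supported in $\Omega$ and belongs to $D(A_W)$. We apply \eqref{HY} to it with $k=e^{t_p}$ and obtain $\norm{g_p}\leqslant C\norm{(A+1)g_p}$. In the limit,
\[
\norm g\leqslant C\norm{(A+1)g}.
\]
If $\sum\alpha_je_j\in W_*$, we may take $g=\chi(\cdot/R)\sum\alpha_j\K_j\otimes Y_j$. As $R\to\infty$, the right-hand side tends to $0$. Hence all the $\alpha_j$ vanish, which proves the claim.

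\step2 We now eliminate $\F^{\rm sub}$. On $\F$, write $\delta_t=\rho_th_t$, where $\rho_t$ acts as $\delta_t$ on $\F^{\rm osc}$ and as the identity on $\F^{\rm sub}$, and $h_t$ does the opposite.

The generator of $h_t$ has real eigenvalues, and so does the generator of the induced group on $\bigwedge^{n'}\F$. The Pl\"ucker vector of $h_{-t}W$ is therefore a finite sum of constant vectors multiplied by functions $t^me^{\alpha t}$, with $\alpha$ real. Dividing by the dominant function, we see that $h_{-t}W$ has a limit $W_\infty$ as $t\to+\infty$. This limit is real and has dimension $n'$.

Let $G$ be the closure of $\{\rho_t;\ t\in\R\}$. It is a compact group. By recurrence of linear flows on tori, every $\rho\in G$ is the limit of a sequence $\rho_{t_p}$ with $t_p\to+\infty$. Then $\delta_{-t_p}W\to\rho^{-1}W_\infty$, and Step 1 gives
\begin{equation}\label{transv}
\F=W_\infty\oplus\rho E,\qquad\rho\in G.
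\end{equation}
In particular, $W_\infty\oplus\mathrm{Span}(e_{n+1},\dots,e_{n'})$ is a real subspace of codimension $n$. Let $B:\F\to\C^n$ be a real map with this kernel. Since $\rho e_j=e_j$ for $j>n$, \eqref{transv} shows that $\det(B\rho e_1,\dots,B\rho e_n)\neq0$ for all $\rho\in G$. By compactness, this determinant is bounded away from $0$. Taking $\rho=\rho_t$ gives the required matrix. \qed

\subsection{A sufficient condition}

For $j>n$, the minimal operator $\mathcal L_j$ is non-negative by Hardy's inequality. Let $W_F\subset\F^{\rm sub}$ be the real subspace that corresponds to the Friedrichs extensions of these operators.

\begin{proposition}\label{suf}
Let $B$ and $U$ be as in \eqref{U}, and put $W=\mathrm{Ker}B\oplus W_F$. Assume that, for some $\theta\in(\frac\pi4,\frac\pi2)$,
\[
\inf_{|\Im t|\leqslant\theta}|\det U(t)|>0 .
\]
Then $A_W$ is a real extension, and $-A_W$ generates an analytic semigroup.
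\end{proposition}

\pf{Proposition \ref{suf}} The subspace $W$ is real. In what follows, $k=e^t$ with $|\Im t|\leqslant\theta$, and the constants do not depend on $k$.

\step1 Let $A_1$ be the extension on $\R^N$ defined by $W$. We prove that $A_1+k^2$ is invertible and that
\begin{equation}\label{model}
\norm{(A_1+k^2)^{-1}}\leqslant C|k|^{-2}.
\end{equation}
On the modes $j>n$, the operator $A_1$ is self-adjoint and non-negative, so only the modes $j\leqslant n$ need attention. For $h=(h_j)\in L^2(0,\infty)^n$, put
\[
v_j(r)=\frac1k\Bigl(\K_j(kr)\int_0^r\I_j(ks)h_j(s)\,ds+\I_j(kr)\int_r^\infty\K_j(ks)h_j(s)\,ds\Bigr).
\]
Then $(\mathcal L_j+k^2)v_j=h_j$. By \eqref{bessel}, the integral kernel is bounded by $C|k|^{-1}e^{-|r-s|\Re k}$, so that $\norm{v_j}\leqslant C|k|^{-2}\norm{h_j}$. As $r\to0$,
\[
v_j(r)=\beta_jk^{-1/2}\I_j(kr)+o(r^{3/2}),\qquad\beta_j=k^{-1/2}\int_0^\infty\K_j(ks)h_j(s)\,ds,
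\]
and $|\beta_j|\leqslant C|k|^{-1}\norm{h_j}$.

The square integrable solutions of $(\mathcal L_j+k^2)g_j=h_j$ are $g_j=v_j+\alpha_jk^{-1/2}\K_j(k\,\cdot)$, with $\alpha_j\in\C$. By \eqref{sing}, the singular part of $\sum g_j\otimes Y_j$ lies in $\mathrm{Ker}B$ if and only if
\[
U(t)\alpha=-\sum_{j\leqslant n}\beta_jB\delta_t\tilde e_j .
\]
In the strip, $\delta_t$ is bounded on $\F^{\rm osc}$, and $U(t)^{-1}$ is bounded by Cramer's rule. So there is exactly one solution $\alpha$, and $|\alpha|\leqslant C|k|^{-1}\norm h$. Since $\norm{k^{-1/2}\K_j(k\,\cdot)}\leqslant C|k|^{-1}$, we obtain \eqref{model}.

\step2 We pass to $\Omega$. Choose smooth real functions with $\chi_1^2+\chi_2^2=1$, such that $\chi_1\in C_0^\infty(\Omega)$ and $\chi_1=1$ near $0$. Let $A_2$ be the Dirichlet Laplacian $-\Delta$ on $\Omega$ plus a bounded real potential that equals $c|x|^{-2}$ near the support of $\chi_2$. It satisfies \eqref{model} for large $|k|$.

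The commutators $[A,\chi_i]$ have order one, and their coefficients are supported in a compact subset of $\Omega\setminus\{0\}$. For $|k|\geqslant1$, Caccioppoli's inequality gives
\[
\norm{[A,\chi_i]g}\leqslant C\bigl(|k|\norm g+|k|^{-1}\norm{(A+k^2)g}\bigr),
\]
where the norms on the right are taken on a small neighborhood of that compact set. The operator $Q=\sum_i\chi_i(A_i+k^2)^{-1}\chi_i$ maps $L^2(\Omega)$ into $D(A_W)$, and
\[
\norm Q\leqslant C|k|^{-2},\qquad(A_W+k^2)Q=\mathrm{Id}+\sum_i[A,\chi_i](A_i+k^2)^{-1}\chi_i=\mathrm{Id}+O(|k|^{-1}).
\]
Moreover, if $(A_W+k^2)f=0$, then $f=\sum_i\chi_i(A_i+k^2)^{-1}[A,\chi_i]f$, whence $\norm f\leqslant C|k|^{-1}\norm f$.

It follows that $A_W+\lambda$ is invertible for large $|\lambda|$ with $|\arg\lambda|\leqslant2\theta$, with an inverse of norm at most $C/|\lambda|$. Since $2\theta>\frac\pi2$ and the domain is dense, $-A_W$ generates an analytic semigroup. \qed

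\section{The exceptional coupling constants}\label{s:osc}

\subsection{Two obstructions}

Let $\Lambda=\Z\mu_1+\dots+\Z\mu_n\subset\R$. This is a free abelian group of finite rank.

\begin{proposition}\label{obs}
Assume that some oscillating matrix satisfies $\inf_{t\in\R}|\det U(t)|>0$. Then:
\begin{enumerate}
\item[(i)] there are signs $\varepsilon_j\in\{-1,1\}$ such that $\sum_j\varepsilon_j\mu_j=0$;
\item[(ii)] for all group homomorphisms $\varphi,\psi:\Lambda\to\Z$, the integer $\sum_j\varphi(\mu_j)\psi(\mu_j)$ is even.
\end{enumerate}
\end{proposition}

The second assertion expresses the vanishing of the second Stiefel--Whitney class of a sum of line bundles over a torus. We give a direct proof.

\medskip
\pf{Proposition \ref{obs}} (i) By multilinearity, $\det U(t)$ is a linear combination of the functions $\exp(it\sum_j\varepsilon_j\mu_j)$, with $\varepsilon\in\{-1,1\}^n$. It is real and bounded away from $0$, so its mean value over $\R$ is not $0$. One of its frequencies must therefore vanish. In particular, $n\geqslant2$.

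(ii) For $\xi\in\R^n$, let $\mathbf U(\xi)$ be the matrix with columns $a_j\cos\xi_j+b_j\sin\xi_j$. Take a basis $\lambda_1,\dots,\lambda_r$ of $\Lambda$, and write $\mu=P\lambda$, where $P$ is an integer matrix. By Kronecker's theorem, the line $\R\lambda$ is dense modulo $2\pi\Z^r$. The lower bound on $|\det U|$ thus shows that $\mathbf U$ is invertible at every point of $P\R^r$. Consequently,
\[
H(s,s')=\mathbf U\bigl((s\varphi(\mu_j)+s'\psi(\mu_j))_j\bigr)
\]
is invertible for all $(s,s')\in\R^2$.

Let $S$ be the set of $j$ such that $\varphi(\mu_j)$ is odd, and define $S'$ from $\psi$ in the same way. Let $D_S$ be the diagonal matrix with entries $-1$ on $S$ and $1$ elsewhere. Then
\begin{equation}\label{twist}
H(s+\pi,s')=H(s,s')D_S,\qquad H(s,s'+\pi)=H(s,s')D_{S'}.
\end{equation}
Since $\det H$ has constant sign, $|S|$ and $|S'|$ are even. The orthogonal matrix $O=H(H^TH)^{-1/2}$ also satisfies \eqref{twist}. After multiplying it on the left by a constant matrix, we may assume that $O(0,0)=\mathrm{Id}$.

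Since $\R^2$ is simply connected, $O$ has a continuous lift $\tilde O$ to the double cover $\mathrm{Spin}(n)$ of $SO(n)$. Let $\gamma_1,\dots,\gamma_n$ be the anticommuting generators of the Clifford algebra. The two lifts of $D_S$ are $\pm\gamma_S$, where $\gamma_S=\prod_{j\in S}\gamma_j$; see \cite[Chapter I]{LM}. By continuity, $\tilde O(s,s')^{-1}\tilde O(s+\pi,s')$ is constant and equal to one of them. The same holds for the second variable, with $S'$.

Computing $\tilde O(\pi,\pi)$ in the two possible orders, we find that $\gamma_S$ and $\gamma_{S'}$ commute. On the other hand,
\[
\gamma_S\gamma_{S'}=(-1)^{|S||S'|-|S\cap S'|}\gamma_{S'}\gamma_S .
\]
Hence $|S\cap S'|$ is even, which is (ii). \qed

\subsection{Oscillating matrices with constant determinant}

\begin{proposition}\label{chain}
Assume that $\sum_j\varepsilon_j\mu_j=0$ for some signs $\varepsilon_j\in\{-1,1\}$. Assume also that the list $\mu_1,\dots,\mu_n$ splits into pairs of equal numbers and at most two single terms. Then there is an oscillating matrix whose determinant is a nonzero constant.
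\end{proposition}

\pf{Proposition \ref{chain}} Let $R(s)$ be the rotation of $\R^2$ of angle $s$. To a pair with frequency $\mu$ we can assign a separate diagonal block $R(\mu t)$, of determinant $1$. This settles the case without single terms. It also allows us to discard the pairs whose two signs are opposite.

Suppose that there are two single terms. Let $\alpha_0,\alpha_{p+1}$ be their signed frequencies $\varepsilon_j\mu_j$, and let $\alpha_1,\dots,\alpha_p$ be those of the remaining pairs. Then
\begin{equation}\label{sum}
\alpha_0+2(\alpha_1+\dots+\alpha_p)+\alpha_{p+1}=0 .
\end{equation}
Take as variables $X_0\in\R\times\{0\}$, $X_1,\dots,X_p\in\R^2$ and $X_{p+1}\in\{0\}\times\R$. Define a square matrix of size $2p+2$ by
\begin{equation}\label{chaindef}
U(t)X=\bigl(R(\alpha_it)X_i-R(-\alpha_{i+1}t)X_{i+1}\bigr)_{0\leqslant i\leqslant p}.
\end{equation}
The columns that correspond to $X_i$ involve only the frequency $|\alpha_i|$. Up to the order of the columns, $U$ is thus an oscillating matrix.

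For $0\leqslant i\leqslant p$, put
\[
s_i=2(\alpha_{i+1}+\dots+\alpha_p)+\alpha_{p+1},\qquad Z_i=R((s_i+\alpha_i)t)X_i,
\]
and put $Z_{p+1}=X_{p+1}$. By \eqref{sum}, $Z_0=X_0$, so $X\mapsto Z$ is a change of variables of determinant $1$. After multiplication by $R(s_it)$, the $i$-th component of \eqref{chaindef} becomes $Z_i-Z_{i+1}$. Therefore $\det U(t)=\det U(0)$. If $U(0)X=0$, all the $X_i$ are equal, and they vanish because $X_0$ and $X_{p+1}$ lie on different axes. So this constant is not $0$.

If there is only one single term, we use the same construction with $\alpha_{p+1}=0$. The last column then has exactly one nonzero entry, equal to $-1$. We delete this column and the row of that entry, which changes at most the sign of the determinant. \qed

\begin{remark}
The resulting conditions at the origin are explicit. Write a real singular part as $\sum_j(\Re z_j\,e_j+\Im z_j\,e_j')$, where $j=1$ is the radial mode. For $N=2$ and $c=-\frac43$, we have $\kappa_0=2\kappa_1$, and \eqref{chaindef} gives
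\[
z_1=z_2+iz_3,\qquad\Re z_2+\Im z_3=0 .
\]
For $N=3$ and $c=-\frac52$, we have $\kappa_0=\frac32$ and $\kappa_1=\frac12$, and it gives
\[
z_1=z_2+iz_3,\qquad\overline{z_2}+i\,\overline{z_3}=iz_4 .
\]
\end{remark}

\subsection{Proof of the results in dimension $N\geqslant2$}

\pf{Theorem \ref{main}} The sums of $d_\ell$ signs are the integers $m_\ell$ allowed in \eqref{res}. Thus \eqref{res} is equivalent to assertion (i) of Proposition \ref{obs}.

(i) Let $c\in\E_N$. By Proposition \ref{nec}, both conclusions of Proposition \ref{obs} hold, and the first one is \eqref{res}. Let $r$ be the rank of $\Lambda$, which is the dimension to be estimated. Consider the map
\[
\mathrm{Hom}(\Lambda,\Z)\to(\Z/2\Z)^{L+1},\qquad\varphi\mapsto(\varphi(\kappa_\ell)\bmod2)_\ell .
\]
Since the $\kappa_\ell$ generate $\Lambda$, its kernel is $2\,\mathrm{Hom}(\Lambda,\Z)$. Its image $\mathcal C$ therefore has dimension $r$. By the second conclusion, $\sum_\ell d_\ell x_\ell y_\ell=0$ in $\Z/2\Z$ for all $x,y\in\mathcal C$.

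Project $\mathcal C$ onto the $q$ coordinates for which $d_\ell$ is odd. The image is contained in its own orthogonal, so it has dimension at most $q/2$. The kernel has dimension at most $L+1-q$. Hence $r\leqslant L+1-q/2$.

(ii) Under these assumptions, Proposition \ref{chain} applies. The determinant that it provides is an entire function, so it is a nonzero constant on all of $\C$. We conclude by Proposition \ref{suf}. \qed

\medskip
\pf{Corollary \ref{cor}} Put $g=-c$ and $g_\ell=(\ell+\frac{N-2}2)^2$.

(i) On a bounded range of $g$, there are finitely many choices of $L$ and of $(m_\ell)$ in \eqref{res}. For each of them,
\[
\prod_{\sigma\in\{-1,1\}^{L+1}}\ \sum_{\ell=0}^L\sigma_\ell m_\ell\sqrt{g-g_\ell}
\]
is a polynomial in $g$ with rational coefficients. If it were zero, one of the factors, defined on the upper half-plane, would vanish identically. This is impossible, because $m_0\neq0$ and only the term $\ell=0$ has an unbounded derivative near $g_0$. Therefore $\E_N$ consists of algebraic numbers and is finite in every bounded interval.

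If $g_0<g\leqslant g_1$, then $L=0$ and \eqref{res} fails. If $g_1<g\leqslant g_2$, then $L=1$ and $q\leqslant2$, so $c\in\E_N$ is equivalent to \eqref{res}. Since $d_1=N$ and $\kappa_0>\kappa_1$, this condition reads $\kappa_0=m\kappa_1$, with $2\leqslant m\leqslant N$ and $m\equiv N$ modulo $2$. From $\kappa_0^2-\kappa_1^2=N-1$, we get $g=g_1+\frac{N-1}{m^2-1}$. These values do lie in $(g_1,g_2]$, and the smallest one corresponds to $m=N$.

(ii) For $N=2$, we have $d_\ell=2$ for all $\ell\geqslant1$. Thus $q=1$, and \eqref{res} is \eqref{plane}. For each $\ell\geqslant1$, the value $g=4\ell^2/3$ satisfies $\kappa_0=2\kappa_\ell$, so $\E_2$ is infinite.

By (i), the only solution with $g\leqslant4$ is $\frac43$. For $4<g\leqslant9$, we have $2\kappa_1>\kappa_0$, which leaves the equations $\kappa_0=2\kappa_2$ and $\kappa_0=2\kappa_1-2\kappa_2$. The first one gives $g=\frac{16}3$. The second one is equivalent to $4\sqrt{g(g-4)}=12-g$, and gives $g=(20+16\sqrt{10})/15$.

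(iii) By (i), it remains to exclude $\frac{25}4<g\leqslant\frac{49}4$. There, $L=2$, $(d_0,d_1,d_2)=(1,3,5)$ and $q=3$. If $c\in\E_3$, Theorem \ref{main} shows that $(\kappa_0,\kappa_1,\kappa_2)$ is proportional to a triple of integers $(p_0,p_1,p_2)$ with no common factor. Since $\kappa_0^2-\kappa_1^2=2$ and $\kappa_1^2-\kappa_2^2=4$, we have
\[
2p_0^2+p_2^2=3p_1^2 .
\]
So $p_1$ and $p_2$ have the same parity. If both were even, $p_0$ would be even too. Hence both are odd, and reduction modulo $4$ shows that $p_0$ is odd. But then $\sum m_\ell p_\ell$ is odd whenever the three $m_\ell$ are odd, which contradicts \eqref{res}. \qed

\section{The one-dimensional equation}\label{s:1d}

\subsection{Transmission conditions}

\pf{Theorem \ref{oneD} (i)} By \eqref{dim}, we only have to consider real planes $W=\mathrm{Ker}B$ in $\F=\F^{\rm osc}$. Let $U$ be given by \eqref{U}. Its determinant has period $\pi/\kappa$.

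\step1 We show that $-A_W$ generates an analytic semigroup if and only if $\det U$ has no zero in the strip $|\Im t|\leqslant\frac\pi4$.

If there is no zero, periodicity shows that $|\det U|$ is bounded below in a slightly wider strip, and Proposition \ref{suf} applies. Otherwise, there are zeros $t$ in the strip with $\Re t\to+\infty$. For each of them, choose a unit vector $\alpha\in\mathrm{Ker}\,U(t)$, and put
\[
k=e^t,\qquad f=\chi\sum_{j=1}^2\alpha_jk^{-1/2}\K_j(k\,\cdot)\otimes Y_j .
\]
By \eqref{sing}, $f\in D(A_W)$. We have $\norm f\geqslant C^{-1}|k|^{-1}$, whereas $\norm{(A+k^2)f}$ is exponentially small in $|k|$. Note that $\Re k^2\geqslant0$. For the generator of an analytic semigroup, $(A_W+\lambda)^{-1}$ exists and is uniformly bounded when $\Re\lambda\geqslant0$ and $|\lambda|$ is large. So $-A_W$ is not such a generator.

\step2 Suppose that $W$ contains a nonzero vector supported on one side of $0$. Then it contains a real one, which by \eqref{rot} is a multiple of $\delta_te_j$ for some real $t$. In this case $\det U(t)=0$. We may therefore assume that $W$ is a graph \eqref{trans}, and take $Bf_s=(a^-,b^-)^T-M(a^+,b^+)^T$.

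In the coordinates $(a^\pm,b^\pm)$, both $\delta_te_1$ and $\delta_te_2$ are equal to $|\Gamma(i\kappa)|\,w$, where $w=(\cos s,\sin s)^T$ and $s=s_0-\kappa t$ for a real constant $s_0$. Hence $\det U(t)$ is a nonzero constant multiple of
\[
2\det(w,Mw)=(m_{21}-m_{12})+(m_{12}+m_{21})\cos2s+(m_{22}-m_{11})\sin2s .
\]
The real values taken by the cosine in the strip $|\Im z|\leqslant\frac{\pi\kappa}2$ form the interval $[-\cosh\frac{\pi\kappa}2,\cosh\frac{\pi\kappa}2]$. So $\det U$ has no zero with $|\Im t|\leqslant\frac\pi4$ if and only if \eqref{cone} holds. Finally, the rotation of angle $\frac\pi2$ satisfies \eqref{cone} for every $\kappa$. \qed

\begin{remark}
For this rotation, \eqref{trans} says that the singular part of $f(x)+if(-x)$ is a multiple of $x^{1/2+i\kappa}$ for $x>0$, when $f$ is real. This is the complex half-line condition of \cite{BDG,MS}, with its real and imaginary parts placed on the two sides of the singularity.
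\end{remark}

\subsection{Null controllability}

The operators are not self-adjoint, and we do not diagonalize them. We use instead an expansion in time derivatives, as in the flatness approach \cite{MRR}. We combine it with analyticity in time and the telescoping series of \cite{Mi,PW,AEWZ}. Below, $\norm\cdot_\omega$ is the norm of $L^2(\omega)$.

\begin{proposition}\label{observ}
Let $\tilde A$ be defined by \eqref{trans} and \eqref{cone}, and let $\omega\subset(-1,1)$ have positive measure. There is $C>0$ such that
\[
\norm{e^{-T\tilde A}f}\leqslant e^{C/T}\int_0^T\norm{e^{-t\tilde A}f}_\omega\,dt,\qquad f\in L^2(-1,1),\quad0<T\leqslant1 .
\]
\end{proposition}

\pf{Proposition \ref{observ}} Fix a density point $x_0\in(-1,1)\setminus\{0\}$ of $\omega$, and put $\gamma g=(g(x_0),g'(x_0))$. We write $\norm\cdot_D$ for the graph norm, which controls the $H^2$ norm near $x_0$. Let $y(t)=e^{-t\tilde A}f$.

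\step1 We estimate the Cauchy data at $x_0$. For $h$ at most some $h_0$, the set $\omega$ fills at least half of $I_h=(x_0-h,x_0+h)$. Every affine function $P$ then satisfies
\[
h^{1/2}|P(x_0)|+h^{3/2}|P'|\leqslant C\norm P_{L^2(\omega\cap I_h)} .
\]
Apply this to the first order Taylor polynomial of a nonzero $g\in D(\tilde A)$, for which $\norm{g-P}_{L^2(I_h)}\leqslant Ch^2\norm g_D$. We get $|\gamma g|\leqslant C(h^{-3/2}\norm g_\omega+h^{1/2}\norm g_D)$. Taking $h=h_0(\norm g_\omega/\norm g_D)^{1/2}$, or letting $h\to0$ if $\norm g_\omega=0$, yields
\begin{equation}\label{cauchy}
|\gamma g|\leqslant C\norm g_\omega^{1/4}\norm g_D^{3/4}.
\end{equation}

\step2 We recover $y$ on both sides from $\gamma y$. On each side of $0$, the equation $Ag=\lambda g$ has the solutions
\[
\phi_\pm(x,\lambda)=|x|^{1/2\pm i\kappa}\sum_{p\geqslant0}\frac{(-\lambda x^2/4)^p}{p!\,(1\pm i\kappa)\cdots(p\pm i\kappa)} .
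\]
They are entire in $\lambda$ and bounded by $e^{\sqrt{|\lambda|}}$ on $(-1,1)$. Their singular parts and their nonzero Wronskian do not depend on $\lambda$. Moreover, $M$ is invertible, because \eqref{cone} gives
\[
4\det M=(m_{11}+m_{22})^2+(m_{21}-m_{12})^2-(m_{11}-m_{22})^2-(m_{12}+m_{21})^2>0 .
\]

Given $v\in L^2(-1,1)$, consider the problem $(A-\lambda)g=v$, with $\gamma g=0$ and \eqref{trans}, and with no condition at $\pm1$. We solve it by variation of constants, $g=\alpha_+\phi_++\alpha_-\phi_-$. On the side of $x_0$, the coefficients $\alpha_\pm$ vanish at $x_0$, and their limits at $0$ are the coordinates of the singular part. Condition \eqref{trans} then determines their initial values on the other side, through a fixed matrix. So there is a unique solution $g=V(\lambda)v$. The operator $V(\lambda)$ is entire in $\lambda$, and $\norm{V(\lambda)}\leqslant Ce^{2\sqrt{|\lambda|}}$ on $L^2(-1,1)$.

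Put $V=V(0)$. By uniqueness, $V(\lambda)=V+\lambda VV(\lambda)$, so the Taylor series of $V(\lambda)$ is $\sum_p\lambda^pV^{p+1}$. Cauchy's inequality on the circle $|\lambda|=p^2$ leads to
\begin{equation}\label{Vp}
\norm{V^p}\leqslant\frac{C^{p+1}}{(p!)^2}.
\end{equation}

For $\xi\in\C^2$, let $\Phi\xi$ be the solution of $Ag=0$ and \eqref{trans} with $\gamma g=\xi$. Every $g\in D(\tilde A)$ satisfies $g=\Phi\gamma g+V\tilde Ag$. We iterate this identity, starting from $g=y(T)$. By analyticity, $\|\tilde A^py(T)\|\leqslant C^{p+1}p!\,T^{-p}\norm f$, so the remainder $V^p\tilde A^py(T)$ tends to $0$. Therefore
\begin{equation}\label{flat}
y(T)=\sum_{p\geqslant0}(-1)^pV^p\Phi\,(\gamma y)^{(p)}(T).
\end{equation}

\step3 We prove that there are $C_1>0$ and $\sigma\in(0,1)$ such that
\begin{equation}\label{interp}
\norm{y(T)}\leqslant e^{C_1/T}J^\sigma\norm f^{1-\sigma},\qquad J=\int_0^T\norm{y(t)}_\omega\,dt,\quad0<T\leqslant1 .
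\end{equation}
We may assume that $\norm f=1$. There is $\rho\in(0,\frac13)$, independent of $T$, such that $y$ is holomorphic with values in $D(\tilde A)$ near the disc $|t-T|\leqslant3\rho T$. On this disc, $\norm y+T\norm y_D\leqslant C$.

Let $m$ be the maximum of $\norm{y}_\omega$ on the segment $[T-\rho T,T]$. On this segment, $\norm y_\omega$ is bounded by $C$ and is $(C/T)$-Lipschitz, so $m^2\leqslant CJ/T$. Apply the two-constants theorem to the subharmonic function $\ln\norm{y}_\omega$ in the disc slit along the segment. It gives a universal $\beta\in(0,1)$ such that $\norm{y(t)}_\omega\leqslant Cm^\beta$ for $|t-T|\leqslant\rho T$. By \eqref{cauchy}, with $\sigma=\beta/8$,
\[
|\gamma y(t)|\leqslant CT^{-1}J^\sigma,\qquad|t-T|\leqslant\rho T .
\]
Cauchy's inequalities, \eqref{Vp} and \eqref{flat} now give
\[
\norm{y(T)}\leqslant CT^{-1}J^\sigma\sum_{p\geqslant0}\frac1{p!}\Bigl(\frac{C}{\rho T}\Bigr)^p,
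\]
and \eqref{interp} follows.

\step4 Put $C_2=(C_1+1-\sigma)/\sigma$. We apply \eqref{interp} on an interval $[t,t+\tau]$ and use the inequality $a^\sigma b^{1-\sigma}\leqslant a+b$. This gives
\[
e^{-C_2/\tau}\norm{y(t+\tau)}-e^{-(C_2+1)/\tau}\norm{y(t)}\leqslant\int_t^{t+\tau}\norm{y(s)}_\omega\,ds .
\]
Take $\vartheta=C_2/(C_2+1)$, $t_i=\vartheta^iT$ and $\tau_i=t_i-t_{i+1}$. Then $(C_2+1)/\tau_i=C_2/\tau_{i+1}$, so the inequalities on the intervals $[t_{i+1},t_i]$ telescope. Their sum is $e^{-C_2/\tau_0}\norm{y(T)}\leqslant J$, with $\tau_0=(1-\vartheta)T$. \qed

\medskip
\pf{Theorem \ref{oneD} (ii)} The adjoint $\tilde A^*$ is again a real extension, and $-\tilde A^*$ generates an analytic semigroup. By part (i), Proposition \ref{observ} applies to it. For $T\leqslant1$, the Cauchy--Schwarz inequality and the duality between observability and null controllability \cite[Section 11.2]{TW} give a control with the stated bound. Since the semigroup and $f^0$ are real, the real part of this control also drives $f^0$ to $0$. For $T>1$, we control on $(0,1)$ and then take $u=0$. \qed

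\section{Further comments and open problems}\label{s:open}

\paragraph{Different strengths on the two sides.} Section \ref{s:red} uses only the decomposition into the operators $\mathcal L_j$. It thus applies on $(-1,1)$ to a potential equal to $c_\pm/x^2$ for $\pm x>0$. If $\min(c_-,c_+)<-\frac14$, Proposition \ref{obs} (i) and Theorem \ref{oneD} show that a real extension generating a $C^0$-semigroup exists if and only if $c_-=c_+$.

\paragraph{The set $\E_N$ for $N\geqslant3$.} We do not know whether this set is finite. For $N=3$, all the $d_\ell$ are odd. A further element of $\E_3$ would therefore require $L\geqslant3$, and at least $(L+1)/2$ independent rational relations between the $L+1$ numbers $\sqrt{-c-(\ell+1/2)^2}$. As there is only one parameter, we conjecture that $\E_3=\{-\frac52\}$.

\paragraph{Equality in \eqref{cone}.} In this case the extension does not give an analytic semigroup. We have not determined when it gives a $C^0$-semigroup.

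\paragraph{Control in higher dimension.} The expansion \eqref{flat} is one-dimensional. It would be interesting to know whether the real semigroups of Theorem \ref{main} are null controllable from every nonempty open subset of $\Omega$.

\end{document}
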